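# Subsampled Hadamard Matrices: The Exact Order of Minimum Conic Singular Values for Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thrampoulidis and Hassibi bounded from below the minimum conic singular value (mCSV) of isotropically random orthogonal (i.r.o.) matrices. They also reported that randomly sampled Hadamard and cosine rows appear to match the i.r.o. ensemble in LASSO error. We show that this match does not extend to the mCSV, and we determine the loss for Hadamard rows.

Take $m$ random rows of the $n\times n$ Walsh–Hadamard matrix, with $\log^4n\le m\le(1-\epsilon)n$, and the tangent cone of the $\ell_1$-norm at a $k$-sparse signal. Suppose that the signal is fixed and $m\ge Ck\log n$, or that it has random support and signs and $m\ge Ck\log(en/k)$. With probability tending to one, the mCSV is within constant factors of
$$\sqrt{\frac mn}\,\min\Big\{1,\sqrt{\frac{m}{k\log m\,\log(n\log m/m)}}\Big\}.$$
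The lower bound holds for every orthogonal matrix with entries $O(n^{-1/2})$. When $k$ and $m$ are proportional to $n$ within this range, the Hadamard value has order $(\log n\log\log n)^{-1/2}$, while the i.r.o. value stays bounded away from zero. In that regime the mCSV tends to zero for every choice of Hadamard or cosine rows.

## I. Introduction

### A. Setup

A $k$-sparse signal $x_0\in\mathbb R^n$ is observed through $y=Ax_0+z\in\mathbb R^m$. The constrained LASSO (C-LASSO) returns
$$\hat x\in\arg\min_x\|y-Ax\|_2\quad\text{subject to}\quad\|x\|_1\le\|x_0\|_1.\tag{1}$$
Its error under the least favorable noise is governed by the mCSV of $A$ on the tangent cone of the $\ell_1$-norm at $x_0$. We compare two models with $AA^T=I_m$.

(a) *I.r.o.:* $A$ is uniformly distributed among matrices with orthonormal rows.

(b) *Subsampled transform:* $A$ consists of $m$ random rows of a fixed orthogonal matrix with small entries, such as the Hadamard matrix or the discrete cosine transform (DCT).

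### B. Background

*1) Noiseless case.* I.r.o. matrices recover $x_0$ from $O(k\log(en/k))$ measurements [2]. For subsampled transforms, $O(k\log n)$ rows suffice for a fixed signal [3], [4]. For random signals, [5] obtains the Gaussian recovery threshold for matrices that satisfy a projection criterion.

*2) Noisy case.*

*I.r.o. ensemble:* In the linear regime, Thrampoulidis and Hassibi [1] computed the error of (1) under small Gaussian noise. They also gave a lower bound on the mCSV that stays away from zero above the phase transition. Their simulations suggest that the first result holds for Hadamard and DCT rows as well. Related universality theorems for the error appear in [6]. The mCSV itself is universal among matrices with independent entries [7].

*Subsampled transforms:* The usual dual-certificate argument loses a factor $\sqrt k$ against the i.r.o. order $\sqrt{m/n}$ [8, Ch. 12]. The weak restricted isometry property of Candès and Plan [4] reduces the loss to $1+\sqrt{kL/m}$, where $L$ is a product of at least four logarithms. The restricted isometry property (RIP) removes the loss once $m\gtrsim k\log^2k\log n$ [9]. All of these require $m\gtrsim k\log n$, so none covers the regime of [1].

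In the other direction, Błasiok et al. [10] found sparse null vectors of subsampled Hadamard matrices, in a range that excludes $m\asymp n$. For $m\asymp n$, the $\ell_1/\ell_2$ ratio of null vectors is studied in [11], [12]. Krahmer and Stöger [13] showed that the mCSV is small in two low-rank problems.

### C. Contribution

Theorem II.1 shows that $L$ can be replaced by
$$\Lambda:=\log m\cdot\log\frac{n\log m}{m}.$$
For random signals it also lowers the requirement on $m$ to the i.r.o. order $k\log(en/k)$. Theorem II.2 shows that Hadamard matrices attain this bound up to a constant when $\log^4n\le m\le(1-\epsilon)n$. Hence the mCSV bound of [1] cannot be extended to them, even up to a constant factor. Theorem II.3 shows that, in the linear regime, no choice of Hadamard or DCT rows avoids the failure.

### D. Approach

The upper bounds subtract a small multiple of the sign vector of $x_0$ from a null vector of small $\ell_1$-norm. A similar perturbation is used in [13].

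The lower bound combines a weak RIP with a dual certificate, as in [4], and both parts need new arguments. For the first, we encode the worst vector scale by scale, with one entropy budget shared by all scales. For the second, we iterate a truncation whose residual converges quadratically in the $\ell_4$-norm of its transform.

## II. Result

### A. Setup

*1) Assumptions.* Let $F\in\mathbb R^{n\times n}$ be orthogonal, with rows $\varphi_a$ and entries $|F_{ai}|\le K/\sqrt n$. Two examples are:

- the Hadamard matrix $F_{ai}=(-1)^{a\cdot i}/\sqrt n$, where $a,i\in\mathbb F_2^\nu$ and $n=2^\nu$;
- the DCT, whose rows are the normalized vectors $(\cos(\pi a(i+\frac12)/n))_{0\le i<n}$, for $0\le a<n$.

Unless stated otherwise, $A=F_\Omega$ for a uniformly random set $\Omega$ of $m$ rows. The signal has exactly $k\ge1$ nonzero entries, support $S$ and sign vector $s\in\{0,\pm1\}^n$. With $C_0=C_0(K)$ a large constant, we consider two cases.

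- **(F)** $x_0$ is fixed and $m\ge C_0k\log n$.
- **(R)** The support and signs are uniformly random and independent of $\Omega$, and $m\ge C_0k\log(en/k)$.

*2) Large system limit.* "With high probability" (w.h.p.) means with probability tending to one along any sequence of instances with $n\to\infty$ and with $K$ and $\epsilon\in(0,1)$ fixed. Positive constants $c,C$ depend only on $K$ and, where it appears, $\epsilon$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\circ$ for the entrywise product.

*3) Terminology.* The tangent cone and the mCSV are
$$\mathcal T=\{w:\langle s,w\rangle+\|w_{S^c}\|_1\le0\},\qquad \sigma_{\min}(A;\mathcal T)=\min_{w\in\mathcal T,\ \|w\|=1}\|Aw\|.$$
Put
$$\sigma_*:=\sqrt{m/n}\;\min\big\{1,\sqrt{m/(k\Lambda)}\big\}.$$

### B. Results

**Theorem II.1 (All transforms).** *Under (F) or (R), w.h.p. $\sigma_{\min}(A;\mathcal T)\ge c\,\sigma_*$.*

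**Theorem II.2 (Hadamard).** *Let $F$ be the Hadamard matrix and $\log^4n\le m\le(1-\epsilon)n$.*

*(a) Under (F) or (R), w.h.p. $c\,\sigma_*\le\sigma_{\min}(A;\mathcal T)\le C\sigma_*$.*

*(b) If $x_0$ is fixed and $k\sqrt{\Lambda\log n}\le m\le ck\Lambda$, then w.h.p. there is a noise vector $z\ne0$ for which (1) has a unique minimizer, and this minimizer satisfies $\|\hat x-x_0\|\ge\|z\|/(C\sigma_*)$.*

**Theorem II.3 (Arbitrary rows).** *Let $m\le(1-\epsilon)n$. The following hold simultaneously for all $k\geq1$ and all $x_0$ with $k$ nonzero entries.*

*(a) For any $m$ Hadamard rows, $\sigma_{\min}(A;\mathcal T)\le C\sqrt{n/(k\log n)}$.*

*(b) For random DCT rows the same bound holds w.h.p. For any $m$ DCT rows, $\sigma_{\min}(A;\mathcal T)\le o(1)\sqrt{n/k}$, uniformly in the choice of rows.*

### C. Remarks

*Comparison to the i.r.o. case:* Let $m/n$ and $k/n$ tend to limits in $(0,1)$, subject to (R). The bound of [1, Thm. II.2] is then of constant order, while Hadamard rows give
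$$\sigma_{\min}(A;\mathcal T)\asymp\frac1{\sqrt{\log n\,\log\log n}}.$$

*Interpretation:* The supremum of $\|\hat x-x_0\|/\|z\|$, over all $z\neq0$ and all minimizers of (1), equals $1/\sigma_{\min}(A;\mathcal T)$. Indeed, $A(\hat x-x_0)$ is the projection of $z$ onto a convex set containing $0$, so its norm is at most $\|z\|$. For equality take $z=Aw$, with $w$ a small extremal vector of $\mathcal T$. Theorem II.2(b) shows that, in its range, the loss persists without ties between minimizers. The noise here depends on $A$, so there is no conflict with the Gaussian-noise simulations of [1].

*Cost of robustness:* Let $k=\lfloor\sqrt n\rfloor$. A fixed signal is recovered exactly from $O(k\log n)$ Hadamard rows. Its mCSV reaches the order $\sqrt{m/n}$ only at $m\asymp k\log^2n$.

*Tightness:* We do not optimize constants, so (R) does not reach the Gaussian phase transition. For random DCT rows in the linear regime, our two bounds differ by a factor $\sqrt{\log\log n}$.

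## III. Proof Outline

This section derives the theorems from five lemmas. The Appendix contains all remaining proofs.

### A. Formulation in terms of independent batches

A *Bernoulli set of rate $\alpha$* contains each index independently with probability $\alpha$. Put
$$\delta=\frac m{8n},\qquad\rho=\frac{2k}n,\qquad\ell=\log\frac{en}k.$$
We use independent Bernoulli sets of rows $\Omega_0,\Omega_1,\dots$, where $\Omega_0$ has rate $\delta$ and the other rates sum to at most $2\delta$. W.h.p. their union has at most $m$ elements, so we may couple it to lie in $\Omega$ w.h.p.

Extending the signed support enlarges $\mathcal T$. It therefore suffices to prove Theorem II.1 in two settings.

- **(F′)** $s$ is fixed, $|S|=k$, and $m\ge(C_0/6)k\log n$.
- **(R′)** $6\ell\le\log n$, $m\ge C_0k\ell$, $S$ is Bernoulli of rate $\rho$, and the signs are independent and uniform.

In (R′) we have $k\ge n^{5/6}$ and $\rho\le\min\{\delta,2/C_0\}$, and w.h.p. $k\le|S|\le3k$.

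Define
$$\xi_a=\delta^{-1}\mathbf 1[a\in\Omega_0]-1,\qquad J=F^T\operatorname{diag}(\xi)F=\delta^{-1}F_{\Omega_0}^TF_{\Omega_0}-I.$$
Let $p=2\lceil\log n\rceil$. Call $S$ *good* if $\mathbb E_{\Omega_0}\|J_{SS}\|^p\le8^{-p}$. For good $S$, w.h.p. $\|J_{SS}\|\le1/4$.

**Lemma III.1 (Support).** *In (F′), $S$ is good. In (R′), $S$ is good w.h.p.*

### B. The lower bound

**Lemma III.2 (Weak RIP).** *There is $c_1=c_1(K)>0$ with the following property. Let $r=c_1m/\Lambda$ and $U=\{u:\|u\|\le1,\ \|u\|_1\le\sqrt r\}$. If $m\to\infty$, $S$ is good and $|S|\le c_1m$, then w.h.p.*
$$Z_1:=\sup_{u\in U}|u^TJu|\le\tfrac18,\qquad Z_2:=\sup_{u\in U}\|(Ju)_S\|\le\tfrac18.$$

The bound on $Z_1$ alone is an RIP estimate, for which we claim no priority. What matters here is that $Z_2$ is controlled with no logarithmic condition on $|S|$.

**Lemma III.3 (Certificate).** *In (F′) and (R′), w.h.p. the row space of $A$ contains a vector $v$ with*
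$$v_S=s_S,\qquad\|v_{S^c}\|_\infty\le\tfrac12,\qquad\|v\|\le C\sqrt{k/\delta}.$$

*Proof of Theorem II.1.* Let $w\in\mathcal T$ be a unit vector. If $\|w_{S^c}\|_1\le\sqrt r$, then
$$|w^TJw|\le\|J_{SS}\|+2Z_2+Z_1\le\tfrac58,$$
so $\|Aw\|^2\ge3\delta/8$. Otherwise, since $v=A^TAv$,
$$\|v\|\,\|Aw\|\ge-\langle v,w\rangle\ge-\langle s,w\rangle-\tfrac12\|w_{S^c}\|_1\ge\tfrac12\|w_{S^c}\|_1\ge\tfrac12\sqrt r.$$
Hence $\|Aw\|\ge c\sqrt{\delta r/k}$. ∎

### C. The upper bounds

**Lemma III.4 (Null vectors).** *Suppose that $Au=0$, $\|u\|=1$ and $\|u\|_1\le\sqrt R$. Then*
$$\sigma_{\min}(A;\mathcal T)\le\frac{\|As\|}{\sqrt k}\min\big\{1,2\sqrt{R/k}\big\}.$$

*Proof.* The first bound follows from $-s\in\mathcal T$. For the second we may assume $R\le k/4$. Then $w=u-(\sqrt R/k)s$ lies in $\mathcal T$, has norm at least $1/2$, and satisfies $\|Aw\|=\sqrt R\,\|As\|/k$. ∎

A *flat* is an affine subspace of $\mathbb F_2^\nu$. If $F$ is the Hadamard matrix and a flat $W$ misses $\Omega$, then $u=F^T\mathbf 1_W/\sqrt{|W|}$ is a unit null vector with $n/|W|$ nonzero entries. Lemma III.4 then applies with $R=n/|W|$.

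**Lemma III.5 (Missing flats).** *If $\log^4n\le m\le(1-\epsilon)n$, then w.h.p. $\Omega$ misses a flat $W$ with $n/|W|\le Cm/\Lambda$.*

*Proof of Theorem II.2(a).* It remains to show that $\|As\|^2\le2km/n$ w.h.p.

Suppose first that $m\ge(C_0/6)k\log n$. Over the choice of $\Omega$, the mean of $\|As\|^2$ is $km/n$. Its variance is at most $(m/n)\|Fs\|_4^4\le mk^3/n^2$. Chebyshev's inequality applies because $k/m\to0$.

Otherwise (R) holds and $k\ge n^{5/6}$. Over the choice of signs, the mean is $km/n\to\infty$. The variance is at most $2\|A_S^TA_S\|_F^2\le2km/n$, and Chebyshev's inequality applies again. ∎

*Proof of Theorem II.3.* Since $\|As\|\le\sqrt k$, it suffices to find null vectors.

(a) We use the classical cube argument. Let $E$ have density $\alpha$ in a binary vector space, with $|E|\ge2$. By averaging, some $h\ne0$ makes $E\cap(E+h)$ have density at least $\alpha^2/2$. Pass to the quotient by $h$ and repeat.

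Start from the omitted rows. After $d$ steps the density is at least $2(\epsilon/2)^{2^d}$, and we can continue while $(\epsilon/2)^{2^d}n2^{-d}\ge1$. This gives an omitted flat of size at least $c\log n$.

(b) Suppose that the rows $a+td$, $0\le t\le2L-2$, are omitted. With $\theta_i=\pi(i+\frac12)/n$, put
$$u_i=\operatorname{Re}\Big[e^{\mathrm ia\theta_i}\Big(\sum_{t=0}^{L-1}e^{\mathrm itd\theta_i}\Big)^2\Big].$$
This combines the omitted cosines with coefficients $1,2,\dots,L,\dots,2,1$. By orthogonality,
$$Au=0,\qquad\|u\|^2\ge nL^3/3,\qquad\|u\|_1\le\sum_i\Big|\sum_{t<L}e^{\mathrm itd\theta_i}\Big|^2=nL.$$
Thus Lemma III.4 applies with $R=3n/L$.

For arbitrary rows, Szemerédi's theorem on arithmetic progressions gives $L\to\infty$. Random rows lie w.h.p. in a Bernoulli set of rate $1-\epsilon/2$. Such a set omits each of $\lfloor n/(2L)\rfloor$ disjoint blocks of length $2L$ independently, with probability $(\epsilon/2)^{2L}$. So $L=\lfloor c\log n\rfloor$ is available w.h.p. ∎

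## Appendix

### A. Preliminaries

Besides the inequalities of Hoeffding and Bernstein, we use these standard facts.

- *Concentration.* A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ with probability at most $Ce^{-ct^2}$. By Talagrand's inequality, the same holds for a convex 1-Lipschitz function of independent variables in $[-1,1]$.
- *Maurey–Pisier inequality.* A Lipschitz function $\Psi$ of a standard Gaussian vector satisfies $\mathbb E|\Psi-\mathbb E\Psi|^4\le C\,\mathbb E\|\nabla\Psi\|^4$.
- *Efron–Stein inequality.* $\operatorname{Var}Z\le\sum_a\mathbb E(Z-Z^{(a)})_+^2$, where $Z^{(a)}$ is obtained by resampling the $a$-th independent variable.

### B. Proof of Lemma III.1

In (F′), $J_{SS}=\sum_a\xi_a(\varphi_a)_S(\varphi_a)_S^T$. The norms of the summands and the matrix variance are at most $b=K^2k/(\delta n)$. The matrix Bernstein inequality [8, Ch. 8] gives
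$$\mathbb P(\|J_{SS}\|>t)\le2k\exp\Big(-\frac{t^2}{2b+2bt/3}\Big).$$
Hence $(\mathbb E\|J_{SS}\|^p)^{1/p}\le C(\sqrt{bp}+bp)\le1/8$ for large $C_0$.

For (R′) we use a two-variable form of the Bourgain–Tzafriri extrapolation argument; see [14]. Let $D,D'$ be the coordinate projections onto independent Bernoulli sets of rates $\alpha$ and $\alpha\theta$. Put
$$X=D'F^T(D-\alpha I)FD',\qquad q(\alpha,\theta)=\mathbb E\operatorname{tr}X^p=\sum_{i,j}c_{ij}\alpha^i\theta^j.$$
This polynomial has degree at most $2p$ in each variable. We bound it on three subsets of $[0,1]^2$, using that a binomial variable of mean at most one has $L^p$-norm at most $Cp$.

- Everywhere, $\|X\|\le1$, so $0\le q\le n$.
- If $\alpha\le1/n$, then $\|X\|\le K^2\operatorname{tr}D'\,(\operatorname{tr}D+1)/n$. So $q\le n(Cp^2/n)^p$.
- If $\theta\le1/n$, bound $\|X\|$ by $\operatorname{tr}D'$ times the largest absolute entry of $F^T(D-\alpha I)F$. By Hoeffding's inequality, that entry has $L^p$-norm at most $C\sqrt{p/n}$. So $q\le n(Cp^2/\sqrt n)^p$.

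A polynomial of degree at most $2p$ in each variable that is bounded by one on $[0,1]^2$ has coefficients of size at most $C^p$. This follows from Lagrange interpolation at equally spaced nodes. Put
$$\gamma=\frac{3\log\log n}{\log n},\qquad a_1=p(1-\gamma),\qquad a_2=p(\tfrac12-\gamma).$$
Rescaling the three rectangles gives
$$|c_{ij}|\le nC^p\min\{1,n^{i-a_1},n^{j-a_2}\}.$$
If $\alpha,\theta\ge n^{-1/2}$, the minimum is at most $\alpha^{(a_1-i)_+}\theta^{(a_2-j)_+}$. Therefore $q\le nC^p\alpha^{a_1}\theta^{a_2}$. Taking $\alpha=\delta$ and $\theta=\rho/\delta$ yields
$$(\mathbb E\|J_{SS}\|^p)^{1/p}\le C\sqrt{\rho/\delta}\;\rho^{-\gamma}.$$

The function $(\log x)/x$ decreases for $x\ge e$, and $e\le6\ell\le\log n$. Thus $\rho^{-\gamma}\le e^{\gamma\ell}\le\sqrt{6\ell}$. The right side above is then at most $C\sqrt{k\ell/m}\le1/16$. By Markov's inequality, $S$ is good with probability at least $1-2^{-p}$. ∎

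### C. Proof of Lemma III.2

The proof uses multiplicative-weights approximation (compare [15]), a decomposition into levels as in [9], and an entropy bound on selection bias (compare [16]).

Fix $\Omega_0$, and let $(\varepsilon_a)_{a\in\Omega_0}$ be independent uniform signs. Let $u\in U$ be an arbitrary function of these signs, and let $f=(Fu)_{\Omega_0}$. Put
$$B=K\sqrt{r/n},\qquad D=\log(4n/r+2),\qquad V^2=\delta+\sup_{u'\in U}\|F_{\Omega_0}u'\|^2.$$

*1) Encoding $f$.* On $[n]\times\{\pm\}$ define a probability measure and test functions by
$$\mu(i,\pm)=\frac{(\pm u_i)_+}{\sqrt r}+\frac{1-\|u\|_1/\sqrt r}{2n},\qquad\psi_a(i,\pm)=\pm\frac{\sqrt nF_{ai}}K.$$
Then $|\psi_a|\le1$ and $f_a=B\,\mathbb E_\mu\psi_a$. The relative entropy of $\mu$ with respect to the uniform measure is at most $\log(2n\|\mu\|^2)\le D$.

Start with $\pi$ uniform and run stages $j=1,\dots,j_*$. In stage $j$, while some $a\in\Omega_0$ has $|\mathbb E_\mu\psi_a-\mathbb E_\pi\psi_a|>2^{-j}$, take the first such $a$. Multiply $\pi$ by $\exp(\pm2^{-j}\psi_a)$, using the sign of the difference, and renormalize.

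By Hoeffding's lemma, each update lowers $\mathrm{KL}(\mu\|\pi)$ by at least $4^{-j}/2$. If stage $j$ makes $q_j$ updates, then
$$\sum_j4^{-j}q_j\le2D.$$
Let $f^j_a=B\,\mathbb E_\pi\psi_a$ after stage $j$, and let $f^0=0$. Then $\|f-f^j\|_\infty\le B2^{-j}$.

Let $R_j$ record the signed updates of the first $j$ stages, with a marker after each stage. It determines $f^1,\dots,f^j$. For fixed $j$ the records form a prefix-free code over $2|\Omega_0|+1$ letters, of length $j+\sum_{i\le j}q_i$. Their Shannon entropies therefore satisfy
$$\sum_j4^{-j}H(R_j)\le4D\log(2|\Omega_0|+1).\tag{2}$$

*2) Levels.* Fix a small $\eta\le1/2$. Put $a$ in $L_j$ if $j$ is the first stage with $|f_a^j|\ge B2^{-j}/\eta$. Set $h_a=f_a^j$ on $L_j$, and $h_a=0$ on unassigned indices. On $L_j$,
$$|f_a-h_a|\le\eta|h_a|,\qquad|h_a|\le|f_a^{j-1}|+3B2^{-j}\le4B2^{-j}/\eta.$$
Unassigned indices have $|f_a|\le2B2^{-j_*}/\eta$. Choose $j_*$ so large that this part of $f$ has norm at most $\eta\sqrt\delta$. Then
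$$\|h\|_\infty\le B,\qquad\|h\|\le2V,\qquad\|f-h\|\le3\eta V.$$

*3) Revealing the signs.* Reveal $R_1$, then the signs on $L_1$ in increasing order of index, then $R_2$, then the signs on $L_2$, and so on. Let $b_a$ be the conditional mean of $\varepsilon_a$ just before it is revealed, and let $b_a=0$ on unassigned indices. We claim that
$$\mathbb E\sum_{a\in L_j}b_a^2\le2H(R_j).\tag{3}$$

To see this, stop after $L_j$ and reveal all remaining signs. The total entropy $|\Omega_0|\log2$ is the expected sum of the conditional entropies of the steps. The records contribute at most $\sum_{i\le j}H(R_i\mid R_{i-1})=H(R_j)$. A sign with conditional mean $b$ contributes at most $\log2-b^2/2$. This proves (3).

By (2), (3) and the bound on $|h_a|$,
$$\mathbb E\|b\circ h\|^2\le C\eta^{-2}B^2D\log(2|\Omega_0|+1)=:\Delta^2.$$
Both $a$ and $h_a$ are known before $\varepsilon_a$ is revealed. Hence $\sum_a(\varepsilon_a-b_a)h_a^2$ and $\sum_a(\varepsilon_a-b_a)h_a(\varphi_a)_S$ are martingale sums. Their second moments are at most $4B^2V^2$ and $4K^2V^2|S|/n$, respectively. Adding the contributions of $b\circ h$ and $f-h$ gives
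$$\mathbb E_\varepsilon\Big|\sum_a\varepsilon_af_a^2\Big|\le2BV+2\Delta V+9\eta V^2,\tag{4}$$
$$\mathbb E_\varepsilon\Big\|\sum_a\varepsilon_af_a(\varphi_a)_S\Big\|\le2KV\sqrt{|S|/n}+\|F_{\Omega_0,S}\|(\Delta+3\eta V).\tag{5}$$
Since $u$ was an arbitrary function of the signs, both bounds hold with a supremum over $U$ inside the expectation.

*4) Averaging over $\Omega_0$.* By symmetrization, $\mathbb EZ_1$ and $\mathbb EZ_2$ are at most $2/\delta$ times the expected right sides of (4) and (5).

For large $m$ we have $D\le3\log(n\log m/m)$ and $\mathbb E\log(2|\Omega_0|+1)\le\log m$. Thus $\mathbb E\Delta^2\le C\eta^{-2}c_1\delta$. Choose $c_1$ so that $B^2$, $\mathbb E\Delta^2$ and $K^2|S|/n$ are all at most $\eta^2\delta$.

We have $V^2\le\delta(2+Z_1)$, and $\mathbb E\|F_{\Omega_0,S}\|^2\le2\delta$ because $S$ is good. Cauchy–Schwarz gives
$$\mathbb EZ_1+\mathbb EZ_2\le C\eta(2+\mathbb EZ_1).$$
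For small $\eta$, both expectations are at most $1/16$.

Each $Z_i$ is a supremum of sums $\sum_a\xi_a(Fu)_ay_a$. For $Z_1$ we have $y=\pm Fu$. For $Z_2$ we have $y=Fw$, with $w$ a unit vector supported on $S$. The Efron–Stein inequality, evaluated at a maximizer, gives
$$\operatorname{Var}Z_i\le B^2\,\mathbb E\sum_a(\xi_a^2+\delta^{-1})y_a^2\le\frac{B^2}\delta\,\mathbb E\Big(2+\frac{\|y_{\Omega_0}\|^2}\delta\Big)\le\frac{Cr}m\to0.$$
Chebyshev's inequality finishes the proof. ∎

### D. Proof of Lemma III.3

Condition on $S$ and $\Omega_0$, with $|S|\le3k$ and $\|J_{SS}\|\le1/4$. Define
$$My=(I+J)_{\cdot,S}\,(I+J_{SS})^{-1}y_S,\qquad N=I-M.$$
The vector $My$ lies in the row space and agrees with $y$ on $S$, so $Ny$ vanishes on $S$. Since $(I+J)^2=\delta^{-1}(I+J)$, we have $\|M\|\le\sqrt{2/\delta}$.

*1) Fixed signals.* Here we use the golfing scheme of [17], [4]. Let $L=\lceil\log_2n\rceil$. For $1\le j\le L$, give $\Omega_j$ the rate $\delta_j=\delta(2^{-j}+1/L)$, and define $J_j$ from $(\Omega_j,\delta_j)$ as $J$ was defined from $(\Omega_0,\delta)$. Put
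$$g_0=s,\qquad g_j=-\mathbf 1_S\circ(J_jg_{j-1}),\qquad v_j=(I+J_j)g_{j-1},\qquad v=\sum_{j=1}^Lv_j+Mg_L.$$
Then $v$ lies in the row space, and $v_S=s_S$ by telescoping.

A variance computation gives
$$\mathbb E\|g_j\|^2\le\frac{K^2k}{n\delta_j}\,\mathbb E\|g_{j-1}\|^2.$$
The factor is at most $1/32$ for every $j$, and is $o(1)$ for $j=1$. Hence $\mathbb E\sum_{j\ge1}16^j\|g_j\|^2=o(k)$, and w.h.p. $\|g_j\|\le4^{-j}\sqrt k$ for all $j$. On this event $\|Mg_L\|=o(1)$ and
$$\|v_j\|^2=\delta_j^{-1}\langle g_{j-1},g_{j-1}-g_j\rangle\le C8^{-j}k/\delta.$$
This gives the bound on $\|v\|$.

Given the bound on $g_{j-1}$, each coordinate of $J_jg_{j-1}$ is a sum of independent centered terms. The terms have size at most $C2^{-j}k/m$, and their total variance is at most $C8^{-j}k/m$. By Bernstein's inequality, the coordinate exceeds $2^{-j}/4$ in absolute value with probability at most $2e^{-cm/k}\le n^{-2}$. A union bound gives $\|v_{S^c}\|_\infty\le1/4+o(1)$ w.h.p.

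*2) A truncation estimate.* Let $\operatorname{soft}_\tau(x)=\operatorname{sign}(x)(|x|-\tau)_+$, applied entrywise. Let $\zeta$ be a standard Gaussian vector, and let $\psi$ be a Lipschitz function with $\mathbb E\psi(\zeta_1)=0$. For a fixed vector $f$ and a matrix $Q$ with $\|Q\|\operatorname{Lip}(\psi)\le\beta$, put
$$y=Q(f\circ\psi(\zeta)),\qquad g=\operatorname{soft}_\tau(y)-\mathbb E\operatorname{soft}_\tau(y),\qquad\vartheta=\frac1n\sum_i\mathbb P(|y_i|>\tau).$$
We call $g$ the *centered excess* of $y$ at level $\tau$. We claim that
$$\|y-g\|_\infty\le2\tau,\qquad\mathbb E\|Fg\|_4^4\le C\beta^4\vartheta\|f\|_4^4,\qquad\vartheta\le\frac{C\beta^4\|f\|_4^4}{n\tau^4}.\tag{6}$$

The first bound follows from $\mathbb Ey=0$ and $\|y-\operatorname{soft}_\tau(y)\|_\infty\le\tau$. For the others, Cauchy–Schwarz gives, for any matrix $G$,
$$\sum_a\Big(\sum_bG_{ab}^2f_b^2\Big)^2\le\max_a\|G_{a\cdot}\|^2\,\max_b\|G_{\cdot b}\|^2\,\|f\|_4^4.\tag{7}$$

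The Jacobian of $Fg$ is almost everywhere $G\operatorname{diag}(f\circ\psi'(\zeta))$. Here $G=FPQ$, and $P$ projects onto the coordinates with $|y_i|>\tau$. The columns of $G$ have norm at most $\|Q\|$. By the bound on the entries of $F$, its rows have squared norm at most $K^2\|Q\|^2\operatorname{tr}(P)/n$.

The Maurey–Pisier inequality and (7) now give the second bound in (6). The same argument with $G=Q$ gives $\mathbb E\|y\|_4^4\le C\beta^4\|f\|_4^4$, and hence the third.

*3) Random signals: the iteration.* We combine golfing with repeated truncation, the latter in the spirit of [18].

For each $i$, $\mathbb E\|J_{i,S}\|^2\le Ck/m$. The norm $\|J_{i,S}\|$ is a convex function of the row indicators, with Lipschitz constant $K/(\delta\sqrt n)$. Since $k\delta\ge n^{2/3}$, concentration lets us also assume that every row of $M$ outside $S$ has squared norm at most $Ck/m$.

On $S$, write $s_i=\operatorname{sign}\zeta_i^0$ with $\zeta^0$ standard Gaussian. Let $\tilde s_i$ be $\rho^{-26}\zeta_i^0$ clipped to $[-1,1]$, and let $\tilde s=0$ outside $S$.

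For $j\ge1$ take independent standard Gaussian vectors $\zeta^j$. With $\Phi$ the normal distribution function, put
$$\delta_j=\delta2^{-j},\qquad\omega_j(x)=\frac2{\delta_j}\Big(1-\frac{\Phi(x)}{\delta_j}\Big)_+,\qquad J_j=F^T\operatorname{diag}(\omega_j(\zeta^j)-1)F.$$
The function $\omega_j$ has Gaussian mean one and Lipschitz constant at most $\delta_j^{-2}$. The batch $\Omega_j=\{a:\omega_j(\zeta_a^j)>0\}$ is Bernoulli of rate $\delta_j$.

Let $\tau_j=2^{-j-3}$. Put $y_0=-N\tilde s$, and let $g_0'$ be its centered excess at level $\tau_0$. Define
$$t_0=y_0-g_0',\qquad g_0=g_0'+\tilde s-s,\qquad v_0=M\tilde s.$$
For $j\ge1$ put $y_j=-NJ_jg_{j-1}$. Let $g_j$ be its centered excess at level $\tau_j$, conditionally on the past. Define
$$t_j=y_j-g_j,\qquad v_j=-(I+J_j)g_{j-1}+MJ_jg_{j-1}=y_j-g_{j-1}.$$
Each $v_j$ lies in the row space. Each $t_j$ vanishes on $S$ and has $\|t_j\|_\infty\le2\tau_j$. Moreover,
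$$\sum_{i\le j}v_i=s+\sum_{i\le j}t_i+g_j.\tag{8}$$

Put $X_j=\|Fg_j\|_4^4/n$ and $\chi_j=(\rho2^{-j})^{24}$. We show next that w.h.p.
$$X_j\le\chi_j\quad\text{for all }j\ge0.\tag{9}$$
Given (9), $\|g_j\|\le\sqrt n(\rho2^{-j})^6\to0$. So (8) converges to a vector $v$ in the row space, with $v_S=s_S$ and $\|v_{S^c}\|_\infty\le1/2$. Its norm satisfies
$$\|v\|\le\|v_0\|+\sum_{j\ge0}C2^j\delta^{-3/2}\|g_j\|\le C\sqrt{k/\delta}.$$

*4) Random signals: probabilistic analysis.* For $y_0$, Hoeffding's inequality and the row bound on $M$ give $\vartheta\le2e^{-cm/k}\le2\rho^{cC_0}$. Apply (6) with $f=\mathbf 1_S$ and $\beta\le C\rho^{-27}$. For large $C_0$ this yields $\mathbb E\|Fg_0'\|_4^4\le\rho^{26}n$.

The entries of $\tilde s-s$ are independent, symmetric and bounded by one. Each is nonzero with probability at most $\rho^{26}$. Hence $\mathbb E\|F(\tilde s-s)\|_4^4\le C\rho^{26}n$. Since $\rho$ is small, $\mathbb EX_0\le\rho\chi_0$.

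For step $j+1$, apply (6) with $f=Fg_j$, $Q=-NF^T$ and $\beta\le C4^j\rho^{-5/2}$. If $X_j\le\chi_j$, then
$$\mathbb E[X_{j+1}\mid\text{past}]\le C(2^j/\rho)^{20}X_j^2\le\rho2^{-j-1}\chi_{j+1}.\tag{10}$$
By Markov's inequality, (9) first fails at step $j$ with probability at most $\rho2^{-j}$. This proves (9) when $\rho\to0$.

By passing to subsequences, it remains to treat $\rho$ bounded below. The bounds $\rho2^{-j}$ are summable, so it suffices to show that each fixed step succeeds w.h.p. At each fixed step $\beta=O(1)$.

At step zero, apply Gaussian concentration to $Fg_0'$ and Talagrand's inequality to $F(\tilde s-s)$. Their $\ell_4$-norms have fluctuations $O(1)$ and means at most $\frac14(n\chi_0)^{1/4}$. Their coordinates are centered and $O(1)$-subgaussian. Thus w.h.p. $X_0\le\chi_0$ and $\|Fg_0\|_\infty\le\log n$.

Suppose that $X_j\le\chi_j$ and $\|Fg_j\|_\infty\le\log^{j+1}n$. Then $Fg_{j+1}$ is a centered, $O(\log^{j+1}n)$-Lipschitz function of $\zeta^{j+1}$. So w.h.p. $\|Fg_{j+1}\|_\infty\le\log^{j+2}n$, and $\|Fg_{j+1}\|_4$ is within $o(n^{1/4})$ of its conditional mean. By (10), that mean is at most $(\rho n\chi_{j+1})^{1/4}$. Hence $X_{j+1}\le\chi_{j+1}$ w.h.p., which proves (9). ∎

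### E. Proof of Lemma III.5

We use the second-moment method, as in [19], [10]. W.h.p. $\Omega$ can be placed inside a Bernoulli set of rate $\delta'=(1+\epsilon/2)m/n\le1-\epsilon/2$. Put $\kappa=-\log(1-\delta')\le Cm/n$.

For a large constant $C_1$, choose the integer $t$ with $C_1m/\Lambda\le2^t<2C_1m/\Lambda$, and let $d=\nu-t$. For large $n$ we have $2^t\ge m^{2/3}$ and $2^d\ge n\log m/m$. Consequently,
$$td\ge\Lambda/2,\qquad\kappa2^d\le td/20,\qquad td\,2^{-t}\to0.$$

Let $Y$ count the $d$-dimensional flats that miss the Bernoulli set. For independent uniform $d$-flats $W,W'$,
$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}=\mathbb E\big[e^{\kappa|W\cap W'|}-1\big].\tag{11}$$
A nonempty intersection has dimension $d-i$, with $0\le i\le b:=\min\{t,d\}$. The flat $W$ contains at most $4\cdot2^{i(d-i+1)}$ flats of that dimension. Each lies in $W'$ with probability at most $2^{-t(d-i+1)}$. So index $i$ contributes at most
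$$4\cdot2^{-(d-i+1)(t-i)}\,\alpha_ie^{\alpha_i},\qquad\alpha_i:=\kappa2^{d-i}\le td\,2^{-i}/20.$$

For $i<b$, put $\beta_i=(d-i)(t-i)\ge td/(i+1)^2$. Then $\alpha_i\le9\beta_i/80$, and the contribution is at most
$$4\alpha_ie^{-\beta_i/2}\le\frac{C\alpha_i}{\beta_i^2}\le\frac{C(i+1)^42^{-i}}{td}.$$
For $i=b$, either $\alpha_b=\kappa$ or $\alpha_b\le td\,2^{-t}$. In both cases $\alpha_b=O(1)$, and the contribution is at most $Ctd\,2^{-t}$. Hence (11) tends to zero, and $Y>0$ w.h.p. ∎

### F. Proof of Theorem II.2(b)

The hypotheses imply $m\ge c^{-1}k\log n$. So $m_2:=\lceil2C_0k\log n\rceil\le m$ when $c$ is small.

Draw independent uniform row sets $\Omega'$ and $\Omega''$ of sizes $m$ and $m_2$. Form $\Omega$ by adding to $\Omega''$ a uniformly chosen set of $m-m_2$ elements of $\Omega'\setminus\Omega''$. By symmetry, $\Omega$ is uniform.

By Lemma III.5, w.h.p. $F_{\Omega'}$ has a unit null vector $u$ with $R\le Cm/\Lambda\le k/4$ nonzero entries. Choose $\alpha$, with $|\alpha|\le\sqrt R/k$, so that $w=u-\alpha s$ satisfies $\langle s,w\rangle+\|w_{S^c}\|_1=0$. Then $\|w\|\ge1/2$.

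For small $\lambda>0$, the vector $x_1=x_0+\lambda w$ has $\|x_1\|_1=\|x_0\|_1$. It has at most $2k$ nonzero entries and is independent of $\Omega''$. Apply Theorem II.1 to $x_1$ and $F_{\Omega''}$. W.h.p. $x_1$ is then the only feasible point of (1) with $Ax=Ax_1$. It is therefore the unique minimizer for the noise $z=\lambda Aw$.

The Chebyshev bound used in part (a) gives, w.h.p.,
$$\|Au\|^2=\|F_{\Omega''}u\|^2\le2m_2/n,\qquad\|As\|^2\le2km/n.$$
Since $k\log n\le m^2/(k\Lambda)$,
$$\|Aw\|^2\le C\Big(\frac{k\log n}n+\frac{m^2}{nk\Lambda}\Big)\le C\sigma_*^2.$$
Hence $\|z\|\le C\sigma_*\|x_1-x_0\|$. ∎
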